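\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erfi}{erfi}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\SX}{S(X\|d^{-1}I)}
\newcommand{\head}[1]{\vspace{0.5em}\noindent\textbf{#1 }}

\title{Instance-Optimal Matrix Multiplicative Weight Update:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Matrix Multiplicative Weight Update (MMWU) has regret $\mathcal O(\sqrt{T\log d})$ over $T$ rounds on the $d$-dimensional spectraplex. Gong, Li, Wang, and Zhang showed that, at the same computational cost, $\log d$ can be replaced by a constant plus the relative entropy of the comparator. We give a short proof of their theorem from first principles, with the same leading constant and a smaller additive one.

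There are two ideas. First, we replace the cumulative regret matrix by its absolute value after every round, which makes a reduction to unconstrained learning unnecessary. Second, we prove the required ``one-sided'' Jensen's trace inequality by induction on even powers, without the Golden--Thompson inequality or the Laplace transform. The proof uses only calculus and the spectral theorem, and it relies on no cited result.
\end{abstract}

\section{Introduction}

The \emph{Matrix Multiplicative Weight Update} (MMWU)~\cite{TRW} is the standard method for learning a density matrix online. It underlies algorithms for semidefinite programming~\cite{AK} and for learning quantum states~\cite{ACHKN}. Its setting is the following matrix form of \emph{Learning from Expert Advice} (LEA).

\begin{definition}[The matrix LEA problem]
Let $\Delta_{d\times d}$ be the set of $d\times d$ positive semidefinite (PSD) Hermitian matrices of trace one, and let $l>0$ be known. In round $t$, the learner plays $X_t\in\Delta_{d\times d}$, and an adversary answers with a Hermitian $G_t$ such that $\opn{G_t}\le l$. Writing $\inner{A}{B}=\tr(AB)$, the \emph{regret} against a \emph{comparator} $X\in\Delta_{d\times d}$ is
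\[
\reg_T(X):=\sum_{t=1}^T\inner{G_t}{X_t-X}.
\]
\end{definition}

Let $\SX=\inner{X}{\log X}+\log d$ be the relative entropy of $X$ with respect to the maximally mixed state. The main theorem of Gong, Li, Wang, and Zhang~\cite[Sections~1.1 and~4.2]{GLWZ} is that there is an algorithm, with the time and memory complexity of MMWU, for which
\begin{equation}\label{eq:target}
\reg_T(X)\le l\sqrt T\Big[\sqrt{8\SX}+6+2\sqrt2\Big]\qquad\text{for all }T\ge1,\ X\in\Delta_{d\times d}.
\end{equation}
Their proof has several layers and imports results from both matrix analysis and scalar online learning. This leads to the question:
\begin{center}
\emph{Can the instance-optimal bound be proved directly, by one elementary potential argument?}
\end{center}
We show that it can.

\subsection{Our results}

\begin{theorem}[See Theorem~\ref{thm:main} and Remark~\ref{rem:cost}]\label{thm:intro}
There is a matrix LEA algorithm, with the time and memory complexity of MMWU, such that for all $T\ge1$ and $X\in\Delta_{d\times d}$,
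\[
\reg_T(X)\le l\sqrt{8T}\Big(1+\sqrt{\SX+\log2}\Big).
\]
\end{theorem}

Since $\sqrt{8\log 2}<2.36$, this gives Eq.~\eqref{eq:target} with $2.36$ in place of $6$. The algorithm knows neither $T$ nor $X$. It keeps the potential and the finite-difference weights of Ref.~\cite{GLWZ}, but handles the constraint $X_t\in\Delta_{d\times d}$ differently.

\subsection{Overview of techniques}

\head{Reflecting the regret matrix.}
A potential method plays the normalized (discrete) derivative of a potential, evaluated at the cumulative regret matrix. Our potential is even, so this derivative is PSD only when the regret matrix is. We therefore replace that matrix by its absolute value in every round. This leaves the potential unchanged, and it can only overestimate the regret, because $|A|\succeq A$.

\head{Jensen's inequality by induction.}
As in Ref.~\cite{GLWZ}, noncommutativity is handled by the \emph{one-sided Jensen's trace inequality}: for Hermitian $A,G$ with $\opn G\le1$,
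\begin{equation}\label{eq:jensen}
\tr\Phi(A+G)\le\tr\Big[\frac{I+G}2\,\Phi(A+I)+\frac{I-G}2\,\Phi(A-I)\Big].
\end{equation}
We need it only for $\Phi(x)=x^{2k}$. After inserting a step size, two differentiations turn the inequality of degree $2k$ into the one of degree $2k-2$.

Table~\ref{tab:compare} compares the two proofs step by step.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.2\textwidth}p{0.41\textwidth}p{0.29\textwidth}}
\hline
Step & Ref.~\cite{GLWZ} & This paper\\
\hline
Constraint & Reduction to unconstrained learning with projected surrogate losses & $|A|\succeq A$\\
Trace inequality & Golden--Thompson, a Laplace transform criterion, a Gaussian integral & Induction and AM--GM\\
Scalar time step & Cited from Ref.~\cite{HLPR} & Taylor series, $(2j)!\ge2^jj!$\\
Potential to regret & Duality, von Neumann's inequality, a Fenchel conjugate cited from Ref.~\cite{ZCP} & Scalar Jensen's inequality\\
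\hline
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

\subsection{Related works}

\head{Parameter-free online learning.}
Comparator-adaptive bounds for vector LEA go back to Ref.~\cite{CFH}; see also Refs.~\cite{KvE,OP}. They can be obtained by aggregating many learning rates~\cite{FKMS}, but Ref.~\cite{GLWZ} asks for an algorithm without that overhead. The erfi potential and the inequality in our Lemma~\ref{lem:heat} are due to Harvey, Liaw, Perkins, and Randhawa~\cite{HLPR}. Refs.~\cite{HLP,ZCP} apply this potential to vector LEA. Our argument is closest to that of Harvey, Liaw, and Sanches Portella~\cite{HLP}, who work directly with the regret vector, following the classical scheme of Ref.~\cite[Chapter~2]{CBL}. Keeping a nonnegative upper bound on the regret as the state is the idea of regret matching$^+$~\cite{Tam} and its conic extension~\cite{GK}. Our reflection is a matrix variant of that idea.

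\head{Trace inequalities.}
Ref.~\cite{GLWZ} introduced Eq.~\eqref{eq:jensen}, proved it for $x^2$ and $x^4$, and conjectured it for all even powers. It also noted that the conjecture would cover even power series with nonnegative coefficients. Kumar and Meka~\cite{KM} have since proved a matrix binomial theorem: $\tr(A+B)^n\le\sum_j\binom nj\tr(A^jB^{n-j})$ for Hermitian $A,B$ and even $n$. Together with scalar convexity, this more general result implies the conjecture, so we claim no priority for the statement of Theorem~\ref{thm:jensen}. We prove it directly from a standard AM--GM trace inequality, used for example in Tropp's proof of the matrix Khintchine inequality~\cite[Fact~2.4]{Tro}.

\subsection{Outlook}

Applications that use Eq.~\eqref{eq:target} as a black box, such as the quantum ones in Ref.~\cite{GLWZ}, can use our algorithm instead. We do not close the gap between the leading constant $2\sqrt2$ and the lower bound $\sqrt2$ of Ref.~\cite{NBCOR}. Nor do we characterize all functions satisfying Eq.~\eqref{eq:jensen}.

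\subsection{Roadmap}

Section~\ref{sec:prelim} proves two standard facts, and Section~\ref{sec:jensen} proves the trace inequality. Section~\ref{sec:alg} gives the algorithm and its analysis. Appendix~\ref{app:reduction}, which the proof does not use, records a further reason for replacing the reduction of Ref.~\cite{GLWZ}.

\section{Preliminaries}\label{sec:prelim}

\head{Notations.}
All matrices are $d\times d$, and $\log$ is the natural logarithm. A scalar function acts on a Hermitian matrix through its eigenvalues. This defines, in particular, $|A|$ and $A_+$, where $x_+=\max\{x,0\}$. We write $A\succeq B$ if $A-B$ is PSD.

\begin{lemma}[AM--GM for the trace]\label{lem:amgm}
Let $M,G$ be Hermitian with $\opn G\le1$. For even $n$ and integers $0\le j\le n$,
\[
\tr[M^jGM^{n-j}G]\le\tr M^n.
\]
\end{lemma}

\begin{proof}
Choose an orthonormal basis in which $M=\diag(m_1,\dots,m_d)$. Every row and column of the array $|G_{ab}|^2$ sums to at most $1$. This settles $n=0$. For $n>0$, the weighted AM--GM inequality gives
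\[
\tr[M^jGM^{n-j}G]=\sum_{a,b}|G_{ab}|^2m_a^jm_b^{n-j}\le\sum_{a,b}|G_{ab}|^2\Big(\frac jn\,m_a^n+\frac{n-j}n\,m_b^n\Big)\le\tr M^n.\qedhere
\]
\end{proof}

\begin{lemma}[Gibbs variational inequality]\label{lem:gibbs}
For Hermitian $A$ and $X\in\Delta_{d\times d}$,
\[
\inner AX\le\SX+\log\big(d^{-1}\tr e^A\big).
\]
\end{lemma}

\begin{proof}
Let $X=\sum_ip_iu_iu_i^*$ be an eigen-decomposition, and put $a_i=u_i^*Au_i$. The scalar Jensen's inequality gives first $u_i^*e^Au_i\ge e^{a_i}$, and then
\[
d^{-1}\tr e^A\ge\sum_{i:\,p_i>0}p_i\,e^{a_i-\log(dp_i)}\ge\exp\big(\inner AX-\SX\big).\qedhere
\]
\end{proof}

\section{One-Sided Jensen's Trace Inequality}\label{sec:jensen}

\begin{theorem}[Even power series]\label{thm:jensen}
Let $\Phi(x)=\sum_{k\ge0}c_kx^{2k}$ converge on $\mathbb R$, with $c_0\in\mathbb R$ and $c_k\ge0$ for $k\ge1$. Then Eq.~\eqref{eq:jensen} holds for all Hermitian $A,G$ with $\opn G\le1$.
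\end{theorem}

\begin{proof}
Eq.~\eqref{eq:jensen} is linear in $\Phi$ and is an equality for constants, so it suffices to treat $x^{2k}$. For real $s$, define
\[
f_k(s)=\tr\big[(A+sG)^{2k}\big],\qquad
h_k(s)=\tr\Big[\frac{I+G}2(A+sI)^{2k}+\frac{I-G}2(A-sI)^{2k}\Big].
\]
We show $f_k\le h_k$ by induction, starting from $f_0=h_0=d$. Let $k\ge1$. At $s=0$, both functions have value $\tr A^{2k}$ and slope $2k\tr[A^{2k-1}G]$. With $M=A+sG$, Lemma~\ref{lem:amgm} and the induction hypothesis give
\[
f_k''=2k\sum_{j=0}^{2k-2}\tr[M^jGM^{2k-2-j}G]\le2k(2k-1)f_{k-1}\le2k(2k-1)h_{k-1}=h_k''.
\]
Hence $f_k\le h_k$, and $s=1$ is the claim.
\end{proof}

\begin{remark}[The Laplace transform criterion]
Although we do not need it, the main technical theorem of Ref.~\cite{GLWZ} follows too. The class of functions satisfying Eq.~\eqref{eq:jensen} contains all affine functions, and it is closed under translations, nonnegative mixtures and pointwise limits. So it contains $e^{cx}=\lim_k(1+\frac{cx}{2k})^{2k}$. As in Ref.~\cite{GLWZ}, it then contains every $\Phi$ with $\Phi''(x)=\int e^{cx}\mu(c)\,dc$ and $\mu\ge0$, since such a $\Phi$ differs from $\int c^{-2}(e^{cx}-1-cx)\mu(c)\,dc$ by an affine function.
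\end{remark}

\section{Algorithm and Analysis}\label{sec:alg}

\subsection{The potential}

For $t>0$, define the erfi potential by its power series,
\begin{equation}\label{eq:series}
\Phi_t(x):=\sum_{k\ge0}\frac{t^{1/2-k}\,x^{2k}}{(2k-1)\,2^k\,k!}.
\end{equation}
The constant term is $-\sqrt t$, and all other coefficients are positive. Thus $\Phi_t$ is even, increases with $|x|$, and is covered by Theorem~\ref{thm:jensen}. Termwise differentiation gives the backward heat equation
\begin{equation}\label{eq:heat}
\partial_x^2\Phi_t(x)=-2\,\partial_t\Phi_t(x)=t^{-1/2}e^{x^2/(2t)}.
\end{equation}
Integrating twice in $x$, we obtain
\begin{equation}\label{eq:g}
\Phi_t(\sqrt{2t}\,y)=\sqrt t\,\big(g(y)-1\big),\qquad\text{where}\quad g(y):=2\int_0^y(y-u)e^{u^2}\,du.
\end{equation}

\begin{lemma}[One time step]\label{lem:heat}
For $t>1$ and $x\in\mathbb R$, we have $\frac12[\Phi_t(x+1)+\Phi_t(x-1)]\le\Phi_{t-1}(x)$.
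\end{lemma}

\begin{proof}
The series in Eq.~\eqref{eq:series} is holomorphic for $x\in\mathbb C$ and $\operatorname{Re}t>0$. We may therefore take Taylor expansions with step $1$ in either variable:
\[
\frac{\Phi_t(x+1)+\Phi_t(x-1)}2=\sum_{j\ge0}\frac{\partial_x^{2j}\Phi_t(x)}{(2j)!}\le\sum_{j\ge0}\frac{\partial_x^{2j}\Phi_t(x)}{2^j\,j!}=\sum_{j\ge0}\frac{(-\partial_t)^j\Phi_t(x)}{j!}=\Phi_{t-1}(x).
\]
In the inequality, the terms with $j=0$ agree, while for $j\ge1$ we have $\partial_x^{2j}\Phi_t\ge0$ and $(2j)!\ge2^jj!$. The equality after it uses Eq.~\eqref{eq:heat}.
\end{proof}

\subsection{The algorithm and its regret bound}

\begin{algorithm}[H]
\caption{Matrix LEA with a reflected regret matrix.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $Q_0=0$.
\FOR{$t=1,2,\ldots$}
\STATE Let $W_t=\frac12[\Phi_t(Q_{t-1}+I)-\Phi_t(Q_{t-1}-I)]$.
\STATE Play $X_t=W_t/\tr W_t$, or $X_t=I/d$ if $W_t=0$.
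\STATE Receive $G_t$. Set $R_t=\frac1{2l}\big(\inner{G_t}{X_t}I-G_t\big)$ and $Q_t=|Q_{t-1}+R_t|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $Q_{t-1}\succeq0$ and $\Phi_t(x+1)\ge\Phi_t(x-1)$ for $x\ge0$, we have $W_t\succeq0$. Hence $X_t\in\Delta_{d\times d}$ and $\opn{R_t}\le1$.

\begin{theorem}[Main]\label{thm:main}
For all $T\ge1$ and $X\in\Delta_{d\times d}$, Algorithm~\ref{alg:main} satisfies
\[
\reg_T(X)\le l\sqrt{8T}\Big(1+\sqrt{\SX+\log2}\Big).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: the potential stays negative.}
By construction $\inner{R_t}{X_t}=0$, and $W_t$ is a multiple of $X_t$, so $\inner{R_t}{W_t}=0$. For $t\ge2$,
\begin{align*}
\tr\Phi_t(Q_t)&=\tr\Phi_t(Q_{t-1}+R_t)\tag{$\Phi_t$ is even}\\
&\le\tfrac12\tr\big[\Phi_t(Q_{t-1}+I)+\Phi_t(Q_{t-1}-I)\big]+\inner{R_t}{W_t}\tag{Theorem~\ref{thm:jensen}}\\
&\le\tr\Phi_{t-1}(Q_{t-1}).\tag{Lemma~\ref{lem:heat}}
\end{align*}
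For $t=1$, we have $\opn{Q_1}\le1$. Moreover $\Phi_1(1)\le-1+\sqrt e/2<0$, because $\Phi_1''\le\sqrt e$ on $[0,1]$. Therefore $\tr\Phi_T(Q_T)\le\tr\Phi_1(Q_1)<0$.

\head{Step 2: from the potential to the regret.}
Put $Y=Q_T/\sqrt{2T}$ and $Z=(Y-I)_+$. Step~1 and Eq.~\eqref{eq:g} give $\tr g(Y)\le d$. The function $g$ is nonnegative, and for $y\ge1$,
\[
g(y)\ge2e^{(y-1)^2}\int_{y-1}^y(y-u)\,du=e^{(y-1)^2}.
\]
Thus $\tr e^{Z^2}\le d+\tr g(Y)\le2d$, and Lemma~\ref{lem:gibbs} yields
\[
\inner{Z^2}X\le\SX+\log2.
\]
Finally, $Q_t\succeq Q_{t-1}+R_t$ for every $t$, so $\sum_{t=1}^TR_t\preceq Q_T\preceq\sqrt{2T}\,(I+Z)$. By this and the Cauchy--Schwarz inequality,
\[
\reg_T(X)=2l\sum_{t=1}^T\inner{R_t}X\le l\sqrt{8T}\,\big(1+\inner ZX\big)\le l\sqrt{8T}\Big(1+\sqrt{\inner{Z^2}X}\Big).
\]
The last two displays prove the theorem.
\end{proof}

\begin{remark}[Computational complexity]\label{rem:cost}
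Each round needs one eigen-decomposition, that of $Q_{t-1}+R_t$. Both $Q_t$ and $X_{t+1}$ are diagonal in the resulting basis. Their eigenvalues take $\mathcal O(d)$ scalar operations, using Eq.~\eqref{eq:g} and the closed form
\[
g(y)-1=\sqrt\pi\,y\erfi(y)-e^{y^2}.
\]
As in Ref.~\cite{GLWZ}, an evaluation of $\exp$ or $\erfi$ counts as one operation. We then assemble two matrices from their spectra, where MMWU assembles one. The remaining work and the total memory are $\mathcal O(d^2)$. So time and memory match those of MMWU up to a constant factor, with or without an eigen-decomposition oracle. This completes the proof of Theorem~\ref{thm:intro}.
\end{remark}

\appendix
\section{On the Reduction to Unconstrained Learning}\label{app:reduction}

Algorithm~1 of Ref.~\cite{GLWZ} turns an unconstrained prediction $\tilde X_t$ into $X_t\propto(\tilde X_t)_+$. It feeds back the surrogate loss
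\[
\tilde G_t=\bar G_t-\min\{0,\inner{\bar G_t}{U_t}\}\,U_t,\qquad\bar G_t=G_t-\inner{G_t}{X_t}I,
\]
where $U_t$ is a normalization of $\tilde X_t-(\tilde X_t)_+$. The accompanying lemma asserts that
\[
\text{(i) }\ \opn{\tilde G_t}\le2\opn{G_t},\qquad\text{(ii) }\ \inner{G_t}{X_t-X}\le\inner{\tilde G_t}{\tilde X_t-X}.
\]
The algorithm normalizes $U_t$ in the trace norm, whereas the proof of the lemma uses the Frobenius norm. Under either choice, one assertion can fail.

\head{Trace norm.}
Take $\tilde X_t=\diag(1,-1,-1)$, $G_t=\diag(0,1,1)$ and $X=X_t$. Then $\tilde G_t=G_t/2$, and (ii) reads $0\le-1$.

\head{Frobenius norm.}
Take $\tilde X_t=\diag(1,-3,-I_9)$ and $G_t=\diag(-1,-1,I_9)$. Then $\tilde G_t=\diag(0,-3,I_9)$, and (i) reads $3\le2$.

\vspace{0.5em}
These examples concern only the lemma as stated for a general base algorithm. The existence of an algorithm achieving Eq.~\eqref{eq:target} at the cost of MMWU is unaffected, by Theorem~\ref{thm:intro}.

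\end{document}
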